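\documentclass[letterpaper,10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\rr}{\mathcal{R}}
\newcommand{\eee}{\mathbf{E}}
\newcommand{\one}{\mathbf{1}}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{deff}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}

\title{A Direct Proof of the Finite-Horizon Error Bound for the
Yosida Approximation of Stopped Stochastic Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Resolvent-type methods learn the generator of a stochastic differential
equation from a Laplace integral along trajectories, which must be cut off at
a finite horizon $T$. For a system stopped at the boundary of a bounded domain,
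the main theorem of Zhou, Meng, and Liu bounds the resulting uniform-norm error
in the Yosida approximation by a constant times $\lambda e^{-\lambda T}$. We
prove this theorem by estimating one scalar integral, and find that the error
equals $\lambda e^{-\lambda T}$ for all $\lambda,T>0$. The proof uses no
Feynman--Kac formula, dynamic programming, Markov property, or resolvent
estimate. The same computation applies to sampled data. For bounded continuous
coefficients and $C^2$ observables, we also deduce convergence to the
generator, uniformly on compact subsets of the domain.
\end{abstract}

\section{INTRODUCTION}

The drift and the diffusion matrix of a stochastic differential equation (SDE)
can be read off from its Koopman generator, which makes the generator a natural
target for system identification. The Yosida approximation \cite{pazy} replaces
the time derivative that defines the generator by an exponentially weighted
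time integral. Since trajectories are recorded only up to some time $T$, one
needs to know how much is lost by ending the integral there.

Meng, Zhou, Ornik, and Liu used the truncated approximation for deterministic
systems in \cite{meng-log}, and proved an error bound in
\cite[Theorem 4.2]{meng-res}. Their proof uses the flow property to write the
discarded part as a shifted resolvent, and then bounds the resolvent. Estimates
of this type for strongly continuous semigroups also appear in
\cite[Theorem 2.26]{tang} and \cite[Section 9]{castillo}. Zhou, Meng, and Liu
\cite{zhou} carried the method over to SDEs stopped at the boundary of a
bounded domain. Their main theorem \cite[Theorem 3.2]{zhou} bounds the
truncation error by a constant times $\lambda e^{-\lambda T}$. Its proof has
three ingredients: a Feynman--Kac representation of the stopped process, a
dynamic programming identity, and a resolvent estimate from semigroup theory.

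This paper removes all three, and with them both steps of the deterministic
proof. At a fixed initial state, the error is the tail of the Laplace integral
of a bounded real function. Bounding that tail proves the theorem, and the
constant observable shows that the bound is exact. Both devices, the tail bound
and the testing of a positive operator on constants, are textbook material, and
we claim no novelty for them. Our observation is that they suffice here without
any semigroup. This matters for stopped systems: their Koopman operators need
not preserve continuous functions, and the Feynman--Kac representation used in
\cite{zhou} fails already for Brownian motion.

Section~\ref{sec:pre} fixes the definitions. Section~\ref{sec:main} proves the
theorem and, for bounded continuous coefficients, derives locally uniform
convergence to the generator. Section~\ref{sec:data} treats sampled data, and
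Section~\ref{sec:ex} gives two examples. The proof of the theorem relies on
nothing beyond Section~\ref{sec:pre}. The finite-rank and weak convergence
arguments sketched in \cite[Sections III-C and III-D]{zhou} are separate from
that theorem and are not treated here.

\textbf{Notation}: We write $|\cdot|$ for the Euclidean norm,
$s\wedge t=\min(s,t)$, and $\overline{\X}$ and $\partial\X$ for the closure and
boundary of the state space $\X$. For a function $u$, let
$\|u\|=\sup_{x\in\X}|u(x)|$. For a linear map $A$ from $C^2(\R^d)$ to functions
on $\X$, let $\|A\|=\sup\{\|Ah\|:h\in C^2(\R^d),\ \|h\|\le1\}$. The symbol
$\lesssim$ denotes inequality up to a constant factor.

\section{Preliminaries and Problem Formulation}\label{sec:pre}

\subsection{Koopman Operators of the Stopped System}

Let $\X\subset\R^d$ be nonempty, bounded, and open, let $W$ be a standard
Wiener process, and consider
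\begin{equation}\label{eq:sde}
dX(t)=f(X(t))\,dt+b(X(t))\,dW(t).
\end{equation}
Let $\tau=\inf\{t>0:X(t)\notin\X\}$, which may be infinite. As in \cite{zhou},
we take as given, for each $x\in\X$, a continuous weak solution with $X(0)=x$,
defined up to and including the exit time. We write $\eee^x$ for the
corresponding expectation. The stopped process $X^\tau(t)=X(t\wedge\tau)$ takes
values in $\overline{\X}$, and its Koopman operators are
\[
\K_t^\tau h(x)=\eee^x[h(X^\tau(t))],\qquad h\in C(\overline{\X}).
\]
By dominated convergence, $t\mapsto\K_t^\tau h(x)$ is a bounded continuous
function, so the following integrals exist.

\begin{deff}\label{def}
For $\lambda,T\in(0,\infty)$, the resolvent and its truncation are
\begin{align}
\rr(\lambda;\LL^\tau)h(x)&=\int_0^\infty e^{-\lambda t}\K_t^\tau h(x)\,dt,
\label{eq:R}\\
\rr^\tau_{\lambda,T}h(x)&=\int_0^T e^{-\lambda t}\K_t^\tau h(x)\,dt.
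\label{eq:RT}
\end{align}
The Yosida approximation and its finite-horizon version are
$\LL^\tau_\lambda=\lambda^2\rr(\lambda;\LL^\tau)-\lambda I$ and
$\LL^\tau_{\lambda,T}=\lambda^2\rr^\tau_{\lambda,T}-\lambda I$.
\end{deff}

Formula \eqref{eq:R} is the definition of the resolvent given in
\cite[Section III-B]{zhou}. Formula \eqref{eq:RT} is the form of the truncation
used in the proof \cite[(9)]{zhou} and in the algorithm
\cite[(15)--(17)]{zhou}. It is first written in \cite[(7)]{zhou} with the
random upper limit $T\wedge\tau$; Remark~\ref{rem:kill} covers the other ways
of reading that notation.

\subsection{Problem Formulation}

The quantity to be estimated is the truncation error
\[
\mathcal{E}_2=\|\lambda^2\rr^\tau_{\lambda,T}-\lambda I-\LL^\tau_\lambda\|.
\]
The assertion of \cite[Theorem 3.2]{zhou} is that
$\mathcal{E}_2\lesssim\lambda e^{-\lambda T}$ for $T\in(0,\infty)$ and
$\lambda>w$. There $\X$ is a ball, $f$ is locally Lipschitz, $b$ is smooth, and
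$w\ge0$ is a growth bound for the Koopman semigroup. All these cases are
contained in the setting above.

\section{Finite-Horizon Approximation of Stochastic System Generators}
\label{sec:main}

We first compute $\mathcal{E}_2$, and then use the result to compare
$\LL^\tau_{\lambda,T}$ with the generator of \eqref{eq:sde}.

\subsection{The Truncation Error}

\begin{thm}\label{thm:main}
Let $\lambda,T\in(0,\infty)$. The operators of Definition~\ref{def} satisfy
\[
\|\LL^\tau_\lambda h-\LL^\tau_{\lambda,T}h\|\le\lambda e^{-\lambda T}\|h\|
\]
for every $h\in C(\overline{\X})$, with equality for $h\equiv1$. In particular,
$\mathcal{E}_2=\lambda e^{-\lambda T}$.
\end{thm}

\begin{proof}
Fix $x\in\X$. Subtracting \eqref{eq:RT} from \eqref{eq:R} gives
\begin{equation}\label{eq:tail}
(\LL^\tau_\lambda-\LL^\tau_{\lambda,T})h(x)
=\lambda^2\int_T^\infty e^{-\lambda t}\,\eee^x[h(X^\tau(t))]\,dt.
\end{equation}
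Since $X^\tau(t)\in\overline{\X}$ and $h$ is continuous, the expectation has
absolute value at most $\|h\|$, and it equals $1$ when $h\equiv1$. Finally,
$\lambda^2\int_T^\infty e^{-\lambda t}dt=\lambda e^{-\lambda T}$.
\end{proof}

\begin{rem}
The proof never uses \eqref{eq:sde}, so it holds for any continuous processes
in $\overline{\X}$, Markov or not. Also, $\mathcal{E}_2$ is unchanged if the
input $h$ is measured in a larger norm in which the constant $1$ has norm one,
such as the usual norm of $C^2(\overline{\X})$ or of $C_b^2(\R^d)$.
\end{rem}

\begin{rem}\label{rem:kill}
Suppose that paths are killed at $\tau$, so that
$\eee^x[h(X^\tau(t))\one_{\{t<\tau\}}]$ replaces $\K_t^\tau h(x)$ in both
\eqref{eq:R} and \eqref{eq:RT}. The truncation is then
$\eee^x\int_0^{T\wedge\tau}e^{-\lambda t}h(X(t))\,dt$. The expectation in
\eqref{eq:tail} acquires a factor in $[0,1]$, and the bound
$\mathcal{E}_2\le\lambda e^{-\lambda T}$ follows as before. The same holds for
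a global solution weighted by $\exp(-\int_0^tc(X(s))\,ds)$ with $c\ge0$, if
$\|h\|$ is replaced by $\sup_{\R^d}|h|$. It is essential that both integrals use
the same convention. If only the truncation ends at $\tau$, the bound is false
(Section~\ref{sec:bm}).
\end{rem}

\subsection{Convergence to the Generator}

In \cite{zhou}, the truncation bound is a step towards approximating
\[
\LL h=f\cdot\nabla h+\tfrac12\operatorname{tr}(bb^{\mathsf T}\nabla^2h).
\]
This step can also be taken without semigroup theory. We use Dynkin's formula
\cite{oksendal} and the quadratic majorant familiar from the proof of
Korovkin's theorem \cite{korovkin}.

\begin{prop}\label{prop:gen}
Assume that $f$ and $b$ are bounded and continuous on $\X$, and put
\[
C=2\operatorname{diam}(\X)\sup_\X|f|+\sup_\X\operatorname{tr}(bb^{\mathsf T}).
\]
Let $h\in C^2(\R^d)$, $x\in\X$, and
$0<r\le\operatorname{dist}(x,\partial\X)$, and put
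$\omega_x(r)=\sup_{|y-x|<r}|\LL h(y)-\LL h(x)|$. Then, for all $\lambda,T>0$,
\begin{multline}\label{eq:gen}
|\LL^\tau_{\lambda,T}h(x)-\LL h(x)|\\
\le\omega_x(r)+\frac{2C\|\LL h\|}{\lambda r^2}+\lambda e^{-\lambda T}\|h\|.
\end{multline}
Hence, for fixed $T$, $\LL^\tau_{\lambda,T}h\to\LL h$ uniformly on compact
subsets of $\X$ as $\lambda\to\infty$.
\end{prop}

\begin{proof}
Let $g=\LL h$ on $\X$ and $g=0$ on $\partial\X$, and note that
$X^\tau(s)\in\X$ exactly when $s<\tau$. In It\^o's formula for
$h(X^\tau(t))$, the stochastic integral has a bounded integrand and hence mean
zero. Therefore
\begin{equation}\label{eq:dynkin}
\K^\tau_th(x)-h(x)=\int_0^t\eee^x[g(X^\tau(s))]\,ds.
\end{equation}
Multiply by $\lambda^2e^{-\lambda t}$ and integrate over $t>0$. As $g$ is
bounded, Fubini's theorem gives
\begin{equation}\label{eq:avg}
\LL^\tau_\lambda h(x)
=\int_0^\infty\lambda e^{-\lambda s}\,\eee^x[g(X^\tau(s))]\,ds.
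\end{equation}
The function $q(y)=|y-x|^2$ satisfies $\LL q\le C$ on $\X$, so
\eqref{eq:dynkin} applied to $q$ yields $\eee^x[q(X^\tau(s))]\le Cs$. Treating
the cases $|y-x|<r$ and $|y-x|\ge r$ separately, we also have
\[
|g(y)-g(x)|\le\omega_x(r)+2\|\LL h\|\,q(y)/r^2,\qquad y\in\overline{\X}.
\]
The probability density $\lambda e^{-\lambda s}$ has mean $1/\lambda$. Thus
\eqref{eq:avg} bounds $|\LL^\tau_\lambda h(x)-\LL h(x)|$ by the first two terms
of \eqref{eq:gen}, and Theorem~\ref{thm:main} supplies the third. On a compact
subset of $\X$, $\omega_x(r)\to0$ uniformly as $r\downarrow0$, because $\LL h$
is continuous. Letting $\lambda\to\infty$ and then $r\downarrow0$ proves the
last assertion.
\end{proof}

\section{Data-Driven Truncation Error}\label{sec:data}

The algorithm of \cite[Section IV]{zhou} averages over finitely many sample
paths and integrates by the trapezoidal rule. Such averages need not obey a
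semigroup law, but the proof of Theorem~\ref{thm:main} does not ask for one.

Fix $x\in\X$, $\lambda>0$, and a sampling period $\Delta>0$. Let
$y_{j,k}\in\overline{\X}$, for $1\le j\le J$ and $k\ge0$, be the snapshot at
time $k\Delta$ of the $j$-th stopped path from $x$. For
$\Gamma\in\{1,2,\dots,\infty\}$ and $h\in C(\overline{\X})$, set
\begin{align*}
a_k&=\frac{e^{-\lambda k\Delta}}{J}\sum_{j=1}^Jh(y_{j,k}),\\
Y^\Gamma h&=\lambda^2\Delta\sum_{0\le k<\Gamma}\frac{a_k+a_{k+1}}2-\lambda h(x).
\end{align*}

\begin{prop}
For any snapshots in $\overline{\X}$ and any finite horizon $T=\Gamma\Delta$,
\[
\sup_{\|h\|\le1}|Y^\infty h-Y^\Gamma h|
=\lambda e^{-\lambda T}\cdot\frac{\lambda\Delta}2\coth\frac{\lambda\Delta}2.
\]
\end{prop}

\begin{proof}
The difference consists of the terms with $k\ge\Gamma$. If $\|h\|\le1$, then
$|a_k|\le e^{-\lambda k\Delta}$, and $a_k=e^{-\lambda k\Delta}$ for
$h\equiv1$. Summing the geometric series shows that the supremum is
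\[
\lambda^2\Delta\cdot\frac{1+e^{-\lambda\Delta}}2\cdot
\frac{e^{-\lambda T}}{1-e^{-\lambda\Delta}}.\qedhere
\]
\end{proof}

This is the cost of ending the record at $T$. It does not include the sampling
error or the quadrature error.

\section{Examples}\label{sec:ex}

The following systems satisfy the hypotheses of Theorem~\ref{thm:main} and
Proposition~\ref{prop:gen}. They explain why we avoided the Feynman--Kac and
semigroup arguments, and they mark the limits of the statements.

\subsection{Brownian Motion in a Ball}\label{sec:bm}

Let $\X$ be the open unit ball, $f=0$, and $b=I$.

\emph{1) Stopping differs from killing.} In \cite[Proposition 3.1]{zhou},
$\K_t^\tau h(x)$ is identified with
$\eee^x[h(X(t))\exp(-\int_0^tc(X(s))\,ds)]$, where $c$ vanishes in $\X$ and is
positive outside. For $h\equiv1$ and $t>0$, the first quantity is $1$. The
second is less than $1$, since with positive probability the path spends
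positive time outside $\overline{\X}$ before $t$. Theorem~\ref{thm:main} shows
that the conclusion of \cite[Theorem 3.2]{zhou} is nevertheless correct.

\emph{2) The two conventions cannot be mixed.} Keep \eqref{eq:R}, but end the
truncated integral at $T\wedge\tau$. For $h\equiv1$, the error along a path is
$\lambda e^{-\lambda(T\wedge\tau)}$. Formula \eqref{eq:dynkin} for the
observable $|y|^2$ gives $\eee^x[T\wedge\tau]\le(1-|x|^2)/d$. By Jensen's
inequality, the mean error is at least $\lambda e^{-\lambda(1-|x|^2)/d}$. This
tends to $\lambda$ as $|x|\uparrow1$, whatever the value of $T$.

\emph{3) Convergence to the generator is not uniform on $\X$.} For
$h(y)=|y|^2$ we have $\LL h=d$. Since $h\le1$ on $\overline{\X}$, we also have
$\LL^\tau_{\lambda,T}h(x)\le\lambda(1-|x|^2)$. Letting $|x|\uparrow1$ gives
$\|\LL^\tau_{\lambda,T}h-\LL h\|\ge d$ for all $\lambda$ and $T$. The
restriction to compact subsets in Proposition~\ref{prop:gen} therefore cannot
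be dropped.

\subsection{A Rotation Tangent to the Boundary}

Tangency is a well-known cause of discontinuous exit times. Let $\X$ be the
open unit disc in $\mathbb{C}\cong\R^2$, $b=0$, and $f(z)=i(z-\frac12)$. The
solution starting at $\varepsilon\in[0,\frac12)$ is
$X(t)=\frac12-(\frac12-\varepsilon)e^{it}$. For $\varepsilon>0$ it never leaves
$\X$. For $\varepsilon=0$ it is stopped at the point $1$ at time $\pi$. With
$h(z)=\operatorname{Re}z$, we obtain
\[
\K^\tau_{2\pi}h(\varepsilon)=\varepsilon\quad(\varepsilon>0),\qquad
\K^\tau_{2\pi}h(0)=1.
\]
Thus $\K^\tau_{2\pi}h$ is discontinuous at an interior point, although $f$,
$b$, and $h$ are smooth. Estimates for strongly continuous semigroups on
$C(\overline{\X})$ do not apply to this system.

\section{CONCLUSION}

For a system stopped at the boundary of a bounded domain, truncating the Yosida
approximation at time $T$ changes it by exactly $\lambda e^{-\lambda T}$ in the
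operator norm induced by the uniform norm. This gives the main theorem of
\cite{zhou} with its optimal constant, and the only dynamical fact needed is
that stopped paths stay in the closed domain. The same computation determines
the truncation error for sampled data. When the coefficients are bounded and
continuous, It\^o's formula then yields locally uniform convergence to the
generator for $C^2$ observables.

\end{document}
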